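# Structure-Preserving Message Passing Is Polynomial on Cohomology

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-preserving operator networks (SPONs) obtain their structure from a finite element encoder and decoder. Their message-passing processor is unconstrained, and incompressibility is only encouraged by a penalty. We ask which message-passing layers preserve constraints such as $\operatorname{div}u=0$ exactly, and what networks built from them can compute. We prove that every continuous short-range layer that maps closed finite element forms to closed forms, below the top degree, is a wedge-product polynomial plus the exterior derivative of a short-range map. The result holds on arbitrary simplicial meshes, at any polynomial order, and with mixed boundary conditions. It follows that deep networks of such layers compute exactly the continuous maps that act on cohomology by a cup-product polynomial. In particular, a divergence-free network changes all fluxes affinely with a common slope, whatever its depth and width. Such networks cannot converge to the Navier–Stokes solution operator around an obstacle. A global coarse model restores universality if and only if the number of scalars it supplies is at least the relevant Betti number. Finally, we show that in two dimensions the restriction on fluxes persists, up to the size of the divergence, when the constraint is only penalized.

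## 1 Introduction

Many partial differential equations carry a differential constraint: velocities and magnetic fields are divergence-free, and electrostatic fields are curl-free. Finite element exterior calculus (FEEC) expresses these constraints as $du=0$ and provides spaces in which they hold exactly (Arnold et al., 2006). Bouziani & Boullé (2024) brought such spaces into operator learning. Their SPON architecture encodes a function by its degrees of freedom (DoFs), passes messages between DoFs whose basis functions overlap, and decodes the result. Its multigrid variant, SPON-MG, adds fixed transfer operators and a dense low-rank model on the coarsest mesh.

The decoder of a SPON guarantees the function space and the Dirichlet conditions, but the processor is free to destroy the constraint. In the cylinder flow experiment of Bouziani & Boullé, the divergence is controlled through the loss. It is natural to ask *whether the message-passing layers can themselves be made structure-preserving, and at what cost in expressivity*.

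One such layer is the residual update $u\mapsto u+\operatorname{curl}\Psi(u)$. It can never change the flux past an obstacle, so one might look for a better nonlinear layer, or hope that a deep stack of layers does better. We show that there is essentially no other layer and that depth does not help.

**Main contributions.** We prove the following results.

1. We classify the short-range layers that preserve closed forms, assuming only continuity (Theorem 1).
2. We determine exactly which maps are computed by deep and multilevel compositions of these layers (Theorem 2), and how large a global coarse model must be to make them universal (Theorem 3).
3. We prove a stability estimate for penalized networks in two dimensions, with constants independent of the discretization (Theorem 4).

Section 4 applies these results to incompressible flow.

## 2 Background and Related Work

**Constraint-preserving networks.** Exact constraints are commonly imposed by predicting a potential (Margenberg et al., 2020; Richter-Powell et al., 2022; Shikhman & Gilbertie, 2026). It is well known that potentials miss harmonic fields, and recent architectures treat these fields separately (Bastian et al., 2026; Zheng et al., 2026; Zhang, 2026). Khilar (2026) uses a cup product as a layer. These works study particular constructions. Our results concern all local constructions, and show that a global component is necessary.

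**Local cohomology.** The closest earlier result is Lüscher's theorem in lattice gauge theory (Lüscher, 1999), in the form of the covariant Poincaré lemma of Fujiwara et al. (2000). On the infinite cubic lattice, a closed gauge-invariant form that depends smoothly and locally on an abelian gauge potential is a polynomial in the field strength, up to a field-independent term and the derivative of a local gauge-invariant form. Igarashi et al. (2002) carried the conclusion for the axial anomaly over to periodic lattices. Continuum versions are due to Brandt et al. (1990), Wald (1990) and Henneaux et al. (1997).

Theorem 1 extends this type of statement to unstructured meshes, domains with boundary and topology, coupled fields of all positive degrees, and nonsmooth maps such as ReLU networks. Boundary and topology are the source of our approximation results. The lattice theorems allow exponentially decaying dependence and include the top degree, which we do not treat. Our Lemma 10 adapts their descent argument.

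**Cohomology operations.** Wedge polynomials also appear as the natural operations on differential forms (Navarro & Sancho, 2015) and as the continuous cohomology of real Eilenberg–MacLane spaces (Brown & Szczarba, 1989). The latter result motivated the smoothing step in our proof. Unlike natural operations, our layers may use unrelated weights at every node. In quantum error correction, Bravyi & König (2013) restricted local gates by moving cycles away from small regions, an idea that we also use. Breuckmann et al. (2024) and Hsin et al. (2024) construct gates from cup products.

## 3 Method

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected polyhedral domain whose closure is a piecewise linear (PL) manifold. Let $\Gamma\subset\partial\Omega$ be a compact PL $(n-1)$-manifold, possibly empty or with boundary. Distances are measured along paths in $\bar\Omega$. A *mesh* is a triangulation of $\bar\Omega$ in which $\Gamma$ is a subcomplex, and $h$ is its largest cell diameter. No shape regularity is assumed.

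### 3.1 Structure-preserving layers

**Finite element spaces.** Let $V^0\to\cdots\to V^n$ be any of the standard FEEC complexes formed from the spaces $\mathcal P_r\Lambda^k$ and $\mathcal P_r^-\Lambda^k$, with vanishing trace on $\Gamma$. These include the Lagrange, Nédélec, Raviart–Thomas and Brezzi–Douglas–Marini elements, and they contain the Whitney forms. The canonical interpolation $\mathcal I$ is a projection that acts cell by cell and commutes with $d$. It preserves vanishing traces and integrals over simplices of the mesh (Arnold et al., 2006, Sec. 5).

We write $Z^k=\{u\in V^k:du=0\}$, and denote the class of $u\in Z^k$ by
$$[u]\in Z^k/dV^{k-1}\cong H^k(\bar\Omega,\Gamma;\mathbb R).$$
For $k=n-1$, the space $Z^k$ consists of divergence-free fields tangent to $\Gamma$, and $[u]$ records their fluxes.

**Channels.** A latent state is a tuple
$$u=(u_1,\dots,u_q)\in Z=Z^{k_1}\times\cdots\times Z^{k_q},\qquad 1\le k_a\le n.$$
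Every $n$-form is closed, so channels of degree $n$ are unconstrained hidden features.

**Range.** A map $F$ has *range* $\rho$ if, for all inputs $u,u'$,
$$\operatorname{supp}(F(u)-F(u'))\subset\{x:\operatorname{dist}(x,\operatorname{supp}(u-u'))\le\rho\}.$$
Ranges add under composition. Any $M$ rounds of message passing on the SPON latent graph have range $Mh$, whatever the update functions, hidden widths and positional features.

**Wedge polynomials.** A *wedge polynomial* $p:Z\to Z^l$ is a map
$$p(u)=\beta+\mathcal I\sum_{a=(a_1,\dots,a_j)}\alpha_a\wedge u_{a_1}\wedge\cdots\wedge u_{a_j}.\tag{1}$$
The sum runs over nonempty nondecreasing lists with $|a|:=k_{a_1}+\dots+k_{a_j}\le l$ in which no channel of odd degree is repeated. The coefficients are a form $\beta\in Z^l$ and closed finite element forms $\alpha_a$ of degree $l-|a|$. No boundary condition is imposed on the $\alpha_a$. A wedge polynomial has range $h$.

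Any map $p+d\Psi$ preserves closedness. Our first result is the converse.

**Theorem 1 (Normal form).** *There are constants $\rho_0,C>0$, depending only on $(\Omega,\Gamma)$, with the following property. Let $h\le\rho\le\rho_0$ and $1\le l\le n-1$, and let $F:Z\to Z^l$ be continuous with range $\rho$. Then*
$$F(u)=p(u)+d\Psi(u),\qquad u\in Z,\tag{2}$$
*where $p$ is a wedge polynomial and $\Psi:Z\to V^{l-1}$ is continuous with range $C\rho$.*

*Moreover, a wedge polynomial equals $d\Psi$ for a continuous $\Psi$ of range $\rho_0$ if and only if $\beta\in dV^{l-1}$ and every $\alpha_a$ is exact.*

The second statement shows that no term of (1) is redundant. When $C\rho\le\rho_0$, it also shows that $F$ determines the classes of the coefficients. The constants do not depend on the mesh, the polynomial order, or the number of channels. The proof occupies Appendices A and B.

For divergence-free channels $u_a$ and unconstrained features $y$, the theorem says that every divergence-free output has the form
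$$F(u,y)=\beta+\sum_a c_au_a+\operatorname{curl}\Psi(u,y),\qquad c_a\in\mathbb R.\tag{3}$$
In three dimensions, additional curl-free channels $E_a$ contribute only the interpolants of $\alpha_a\times E_a$, with $\alpha_a$ a fixed curl-free field, and of constant multiples of $E_a\times E_{a'}$.

### 3.2 Deep and multigrid processors

From now on, all meshes that carry channels satisfy $h\le\rho_0$. A *layer* is a continuous map of range $\rho_0$ between two state spaces on one mesh. A *structure-preserving processor* is a finite sequence of steps. Each step either applies a layer to some channels on a common mesh, or moves a channel to another mesh by canonical interpolation. The remaining channels are left untouched, so skip connections and multigrid cycles are allowed. Depth and width are unrestricted, and the total receptive field may cover $\Omega$.

**Theorem 2 (Expressivity).** *Let $1\le l\le n-1$. A continuous map $G:Z\to Z^l$ is a structure-preserving processor if and only if there is a wedge polynomial $p$ such that*
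$$[G(u)]=[p(u)]\qquad\text{for all }u\in Z.$$
*In that case, layers of range $h$ on the given mesh suffice. In particular, the processors $Z^l\to Z^l$ are exactly the continuous maps satisfying*
$$[G(u)]=c\,[u]+[\beta]\tag{4}$$
*for some $c\in\mathbb R$ and $\beta\in Z^l$. They are universal if and only if $H^l(\bar\Omega,\Gamma)=0$.*

**Coarse model.** A *broadcast* is an arbitrary continuous real-valued function of the whole current state. All later layers may depend continuously on its value, and must be layers for each fixed value. The coarse model of SPON-MG ends with a low-rank matrix. If this matrix has rank $m$ and the outputs are closed, the model amounts to at most $m$ broadcasts $z_i$ followed by a layer that outputs $\sum_i z_i\beta_i$, with fixed closed forms $\beta_i$.

**Theorem 3 (Size of the coarse model).** *Let $1\le l\le n-1$ and $b=\dim H^l(\bar\Omega,\Gamma)$, and assume $\dim dV^{l-1}\ge b$. Consider structure-preserving processors $\mathcal N:Z^l\to Z^l$ with $m$ broadcasts in total.*

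1. *If $m\ge b$, every continuous map $Z^l\to Z^l$ is such a processor.*
2. *If $m<b$, there is a linear map $G:Z^l\to Z^l$ of $L^2$ operator norm one such that every such processor satisfies*
$$\max_{\|u\|_{L^2}=1}\|\mathcal N(u)-Gu\|_{L^2}\ge1.$$

Below the Betti number, no processor approximates $G$ better than the zero map does. Theorems 2 and 3 are proved in Appendix C.

### 3.3 Divergence penalties

We next relax the constraint. Let $n=2$ and fix an integer $s\ge1$. Let $X$ be the space of divergence-free fields in $C^s(\bar\Omega)$ that vanish on $\Gamma$. Let $W\subset H(\operatorname{div})$ be any finite-dimensional space of piecewise polynomial fields on a mesh, tangent to $\Gamma$. For a polygonal curve $\gamma$ that is closed or has both ends on $\Gamma$, write $Q_\gamma(u)$ for the flux of $u$ through $\gamma$.

**Theorem 4 (Stability).** *Let $F:X\to W$ be continuous with range $\rho_0$. Suppose that $\|\operatorname{div}F(u)\|_{L^1}\le\delta$ whenever $\|u\|_{C^s}\le1$. Then there is $c\in\mathbb R$ such that, for every $\gamma$ and all $u\in X$ with $\|u\|_{C^s}\le r_0$,*
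$$|Q_\gamma(F(u))-Q_\gamma(F(0))-c\,Q_\gamma(u)|\le C_\gamma\,\delta.$$
*Here $r_0>0$ depends only on $(\Omega,\Gamma,s)$, and $C_\gamma$ only on $(\Omega,\Gamma,\gamma)$.*

The theorem needs no de Rham complex. For example, it applies to nodal interpolation into the Taylor–Hood velocity space followed by $M$ unconstrained rounds of message passing and the decoder, provided $(M+1)h\le\rho_0$. The proof is given in Appendix D.

## 4 Applications

### 4.1 Navier–Stokes equations in a domain with a hole

Theorem 1 of Bouziani & Boullé (2024) gives convergence under mesh refinement when the processor is unconstrained. Convergence can fail once every layer is required to be divergence-free.

**Corollary 5 (Error floor).** *Let $\Omega\subset\mathbb R^2$ have a hole and let $\Gamma=\partial\Omega$. Let $\mathcal G$ be the time-$t$ solution operator of the unforced no-slip Navier–Stokes equations, for any $t>0$ and any positive viscosity. There are $\kappa>0$ and a smooth, compactly supported, divergence-free field $u_*$ such that*
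$$\max_{u\in\{0,u_*\}}\|\mathcal N(\mathcal Iu)-\mathcal G(u)\|_{L^2}\ge\kappa$$
*for every structure-preserving processor $\mathcal N:Z^1\to Z^1$ without broadcasts, on every mesh with $h\le\rho_0$ and at every polynomial order.*

The proof is in Appendix C.

### 4.2 Fluid flow past a cylinder

In the cylinder benchmark, the velocity is tangent to the two walls and to the polygonal obstacle, which together form $\Gamma$. Then $b=2$, and $[u]$ is given by the fluxes $Q_+$ and $Q_-$ above and below the obstacle. By (4), the rollout of a structure-preserving processor without broadcasts satisfies
$$Q_\pm^{(j+1)}=c\,Q_\pm^{(j)}+\beta_\pm.$$
A bounded solution of this recursion converges or has period two. The rollout therefore cannot sustain any other oscillation of the flow between the two sides of the cylinder, such as one caused by vortex shedding. By Theorem 3, two broadcasts remove the obstruction.

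## 5 Conclusions

Locality and exact preservation of $du=0$ determine a message-passing layer up to a local potential and finitely many cohomology classes. For incompressible flow, (3) is therefore a complete parametrization of exactly divergence-free layers. Stacking these layers gives full freedom on the exact part of the output, but only affine maps with a common slope on its fluxes. In a layerwise structure-preserving version of SPON-MG, the dense coarse model thus has a role that no amount of message passing can replace.

**Limitations.** The results concern representability and give no parameter counts or training guarantees. The constructions in Theorems 2 and 3 use node-dependent updates and a width that grows with the mesh. Each layer must preserve the constraint for all admissible states. A network that preserves it only end to end is covered only when its total range is at most $\rho_0$. Some bound on the range is necessary, since every map has range $\operatorname{diam}\Omega$, but we have not optimized $\rho_0$. Theorem 4 assumes small divergence on a ball of inputs, which is stronger than small divergence on a training set.

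# Appendix

The proof of Theorem 1 has two parts. Appendix A reduces a layer to a map on an auxiliary coarse mesh whose value on each simplex depends only on the input on that simplex. Appendix B classifies these maps.

## A Reduction to a coarse mesh

### A.1 The auxiliary mesh

Fix one mesh of $(\bar\Omega,\Gamma)$. Apply the $N$-fold edgewise subdivision (Edelsbrunner & Grayson, 2000), followed by two barycentric subdivisions. After scaling by $N$, the resulting cells belong to a finite set of congruence classes independent of $N$.

Choosing $N$ proportional to $1/\rho$, we obtain $\rho_0>0$ with the following property. For every $\rho\le\rho_0$ there is such a mesh $\mathcal L$ whose cells have diameter at most $C\rho$ and all heights at least $4(n+1)\rho$. This defines $\rho_0$. The fine mesh need not refine $\mathcal L$.

Let $\mathcal L_0$ be the subcomplex of simplices disjoint from $\Gamma$. We use three standard facts (Rourke & Sanderson, 1972, Chs. 2–3).

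- Each simplex of $\mathcal L$ meets $\Gamma$ in a single face or not at all.
- The complex $\mathcal L_0$ is the closed complement of a regular neighborhood of $\Gamma$. It is a PL $n$-manifold, and its inclusion in $\mathcal L$ is a homotopy equivalence.
- In a triangulated PL $n$-manifold, the link of a $j$-simplex is a sphere or a ball of dimension $n-j-1$.

The hat function $\lambda_x$ of a vertex $x$ of $\mathcal L$ has Lipschitz constant at most $1/(4(n+1)\rho)$. At each point, some $\lambda_x$ is at least $1/(n+1)$. Hence every closed ball of radius $2\rho$ lies in an open star $U_x=\{\lambda_x>0\}$.

Let $\mathcal A$ be the algebra of piecewise polynomial forms with single-valued traces on a common subdivision of $\mathcal L$ and the fine mesh. We use the polynomial de Rham theorem (Sullivan, 1977, Sec. 7). Such forms extend from any subcomplex. For every pair of subcomplexes, integration identifies their relative cohomology with simplicial cohomology, and wedge products with cup products. The interpolation $\mathcal I$ is defined on $\mathcal A$ and commutes with $d$ there, by Stokes' theorem on each face.

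The support of a cochain is the union of the simplices on which it is nonzero. We call a map *local* if it is continuous and has range $C\rho$, where $C$ depends only on $(\Omega,\Gamma)$. We write $F\simeq F'$ if $F-F'=d\Psi$ with $\Psi$ local.

**Lemma 6.** *Let $x$ be a vertex of $\mathcal L$ and $1\le l\le n-1$. Then $H^l(\bar\Omega,(\bar\Omega\setminus U_x)\cup\Gamma)=0$. Consequently, there is a linear map $S_x$ that assigns to each $w\in Z^l$ supported in $U_x$ a form $S_xw\in V^{l-1}$, supported within $C\rho$ of $x$, with $dS_xw=w$.*

*Proof.* By excision and contractibility of the closed star, the group equals $\tilde H^{l-1}(A)$. Here $A$ is the link of $x$, together with the closed star of $x$ in $\Gamma$ if $x\in\Gamma$.

If $x\notin\Gamma$, then $A$ is an $(n-1)$-sphere or a ball. If $x\in\Gamma$, then $A$ consists of two balls glued along the link of $x$ in $\Gamma$, which is an $(n-2)$-sphere or a ball. In every case $A$ is contractible or homotopy equivalent to $S^{n-1}$, so the group vanishes.

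Thus $w$ has a primitive in $\mathcal A$ that vanishes outside $U_x$ and has zero trace on $\Gamma$. Choose it linearly in $w$ and apply $\mathcal I$. ∎

### A.2 Restriction and prolongation

The restriction $R$ maps a form to the cochain $(Ru)(\tau)=\int_\tau u$ on $\mathcal L$. It commutes with $d$.

To define the prolongation, assign each fine vertex $y$ to a coarse vertex $x$ that maximizes $\lambda_x(y)$. Let $\theta_x$ be the sum of the fine hat functions assigned to $x$. Since $h\le\rho$,
$$\sum_x\theta_x=1,\qquad \lambda_x>\frac1{2(n+1)}\ \text{ on }\operatorname{supp}\theta_x.\tag{5}$$
Following Weil (1952), define for a $k$-cochain $v$
$$Pv=\sum_{(x_0,\dots,x_k)}v(x_0,\dots,x_k)\,\theta_{x_0}\,d\theta_{x_1}\wedge\cdots\wedge d\theta_{x_k},$$
where the sum runs over ordered simplices of $\mathcal L$. Expanding the $\theta_x$ shows that $Pv$ is a Whitney form on the fine mesh. Both $R$ and $P$ are local.

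**Lemma 7.**

1. *If $v$ vanishes on a simplex $\tau$ and all its faces, then $Pv$ vanishes within distance $2\rho$ of $\tau$. In particular, $P$ preserves the boundary condition.*
2. *We have $dP=Pd$ and $RP=\mathrm{id}$.*
3. *There is a local linear map $T:Z^k\to V^{k-1}$ such that $u=PRu+dTu$. The same holds without boundary conditions.*

*Parts 1 and 2 use only (5).*

*Proof.* (1) Every nonzero term of $Pv$ contains a factor $\theta_x$ or $d\theta_x$ with $x\notin\tau$. For such $x$ we have $\lambda_x=0$ on $\tau$. By (5) and the Lipschitz bound, $\operatorname{supp}\theta_x$ is at distance greater than $2\rho$ from $\tau$.

(2) By (5), the vertices $x$ for which $\operatorname{supp}\theta_x$ contains a given point span a simplex. Expand $Pdv$ near that point. The terms that omit $x_i$ with $i\ge1$ vanish because $\sum d\theta_x=0$. The remaining term is $dPv$ because $\sum\theta_x=1$.

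By part 1, $(RPv)(\tau)=c_\tau v(\tau)$ for some constant $c_\tau$. Since $RP$ commutes with $d$, a simplex and its facets have the same constant. Since $P1=1$, all the constants equal one.

(3) The form $w=u-PRu$ is closed and satisfies $Rw=0$. If $k=0$, then $w=0$. Otherwise we construct $\xi\in\mathcal A$ with $d\xi=w$ by induction over the skeleta of $\mathcal L$.

Set $\xi=0$ on $\Gamma$ and on simplices of dimension less than $k$. On any other simplex $\tau$, extend $\xi|_{\partial\tau}$ to a form $\xi'$. Then $w-d\xi'$ is closed on $\tau$ and has zero trace on $\partial\tau$. If $\dim\tau=k$, its integral is zero. If $\dim\tau>k$, then $H^k(\tau,\partial\tau)=0$. In both cases it has a primitive with zero trace, which we add to $\xi'$.

Make all these choices by fixed linear maps. Then $\xi|_\tau$ depends only on $w|_\tau$, so $Tu=\mathcal I\xi$ is local. ∎

### A.3 Coarse-graining a layer

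The operators $R$, $P$, $T$ and $d$ act on tuples channel by channel. Let $F$ be as in Theorem 1, and set $Y=\prod_aV^{k_a-1}$.

**Lemma 8.** *There is a local map $\Lambda:Z\times Y\to V^{l-1}$ such that*
$$F(u+d\xi)-F(u)=d\Lambda(u,\xi).$$

*Proof.* Expand $\xi=\sum_i\xi_ie_i$ in the basis dual to the DoFs, and let $\xi^{(i)}$ be the $i$-th partial sum. Each $e_i$ is supported within $h$ of a point $y_i$. The form
$$w_i=F(u+d\xi^{(i)})-F(u+d\xi^{(i-1)})$$
is therefore closed and supported within $2\rho$ of $y_i$. Its support lies in an open star $U_{x_i}$ that does not depend on $(u,\xi)$. Put $\Lambda=\sum_iS_{x_i}w_i$. This map is continuous, and the identity follows by telescoping.

Suppose that $(u,\xi)$ is changed only on a closed set $D$. If a DoF of $\xi$ changes, the support of its basis function lies in $D$. Hence every partial sum also changes only on $D$. It follows that $w_i$ is unchanged unless $y_i$ is within $3\rho$ of $D$. By Lemma 6, $\Lambda$ is local. ∎

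**Lemma 9.** *We have $F\simeq P\circ(RFP)\circ R$. Moreover, $(RFPv)(\tau)$ depends only on the restriction $v|_\tau$ of $v$ to $\tau$ and its faces.*

*Proof.* Lemmas 7 and 8 give
$$F(u)=F(PRu)+d\Lambda(PRu,Tu),\qquad F(PRu)=PRF(PRu)+dTF(PRu).$$
Both potentials are local in $u$, which proves the first claim. If $v|_\tau=v'|_\tau$, then $Pv=Pv'$ within $2\rho$ of $\tau$. Since $F$ has range $\rho$, we have $F(Pv)=F(Pv')$ near $\tau$. ∎

The second claim uses only the range of $F$, and not that its values are closed.

## B Normal form proof

### B.1 Multilinear maps

For $\tau\in\mathcal L$, let $\mathsf C^k(\tau)$ be the space of $k$-cochains on the faces of $\tau$ that vanish on $\tau\cap\Gamma$. Let $\mathsf Z^k(\tau)$ be the subspace of cocycles. Since $\tau\cap\Gamma$ is empty or a face, the sequence
$$0\to\mathsf Z^{k-1}(\tau)\to\mathsf C^{k-1}(\tau)\xrightarrow{d}\mathsf Z^k(\tau)\to0\tag{6}$$
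is exact for $k\ge1$. Also, $\mathsf Z^0(\tau)=\mathbb R$ if $\tau\in\mathcal L_0$, and $\mathsf Z^0(\tau)=0$ otherwise.

A *type* is a list $E=(E_1,\dots,E_j)$ with $1\le j\le n$, in which each entry is $\mathsf C^{k}$ or $\mathsf Z^{k}$ for some $0\le k\le n$. Let $|E|$ be the sum of these degrees. An element $\Theta\in\mathcal K^l(E)$ assigns to each oriented $l$-simplex $\tau$ a multilinear form $\Theta_\tau$ on $E_1(\tau)\times\cdots\times E_j(\tau)$. With $[\tau:\tau']$ the incidence numbers, the formula
$$(d\Theta)_\tau(v_1,\dots,v_j)=\sum_{\tau'}[\tau:\tau']\,\Theta_{\tau'}(v_1|_{\tau'},\dots,v_j|_{\tau'})$$
makes $\mathcal K(E)$ a cochain complex. Evaluating $\Theta$ on global inputs gives a cochain that vanishes on $\Gamma$, and evaluation commutes with $d$.

For a cochain $\alpha$ of degree $l-|E|$ on $\mathcal L$, without boundary condition, define $\mu^E_\alpha\in\mathcal K^l(E)$ by
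$$(\mu^E_\alpha)_\tau(v_1,\dots,v_j)=\int_\tau\mathcal I(P\alpha\wedge Pv_1\wedge\cdots\wedge Pv_j).$$
Here the $v_i$ are extended arbitrarily to $\mathcal L$. By Lemma 7(1), the extension does not affect the form on any fine cell that meets $\tau$, so $\mu^E_\alpha$ is well defined.

**Lemma 10.** *Let $l\le n-1$.*

1. *Suppose that $E$ has a $\mathsf C$ entry, or that $l<|E|$. Then there is a local linear map $S$ from the cocycles of $\mathcal K^l(E)$ to $\mathcal K^{l-1}(E)$ with $dS=\mathrm{id}$.*
2. *Suppose that $E$ has only $\mathsf Z$ entries. Then $\alpha\mapsto\mu_\alpha^E$ induces an isomorphism $H^{l-|E|}(\mathcal L)\to H^l(\mathcal K(E))$.*

*Proof.* We prove both parts by induction on the sum of the degrees of the $\mathsf Z$ entries.

*Base case of part 1.* If there is no $\mathsf C$ entry, then $l<0$ and there is nothing to prove. Otherwise, let $\mathcal L'=\mathcal L_0$ if $E$ has a $\mathsf Z^0$ entry, and $\mathcal L'=\mathcal L$ if it does not.

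Expand $\Theta_\tau$ in the monomials $\prod_i v_i(\kappa_i)$, with one simplex $\kappa_i\not\subset\Gamma$ for each $\mathsf C$ entry. This splits $\mathcal K(E)$ into a direct sum of complexes, one for each tuple $(\kappa_i)$ that spans a simplex $\kappa$ of $\mathcal L'$. The summand consists of the cochains on the simplices of $\mathcal L'$ that contain $\kappa$.

This summand is the augmented cochain complex of the link of $\kappa$, shifted by $\dim\kappa+1$. The link is a sphere or a ball of dimension $n-\dim\kappa-1$, so the summand is exact in degrees less than $n$. Choose a linear right inverse of $d$ on the cocycles of each summand. The resulting map is local because each summand lives in one star.

*Base case of part 2.* Here $\mathcal K(E)$ is the cochain complex of $\mathcal L_0$. Since $P1=1$ and $RP=\mathrm{id}$, we have $\mu^E_\alpha=\alpha|_{\mathcal L_0}$. Restriction to $\mathcal L_0$ is an isomorphism in cohomology.

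*Inductive step.* Choose an entry $\mathsf Z^k$ with $k\ge1$. Replace it by $\mathsf C^{k-1}$ to obtain $E'$, and by $\mathsf Z^{k-1}$ to obtain $E''$. Dualizing (6) gives an exact sequence of complexes
$$0\to\mathcal K(E)\xrightarrow{\iota}\mathcal K(E')\xrightarrow{\pi}\mathcal K(E'')\to0.$$
Both maps act simplex by simplex. Let $\sigma$ be a linear right inverse of $\pi$ that also acts simplex by simplex.

For part 1, the inductive hypothesis gives maps $S'$ for $(E',l)$ and $S''$ for $(E'',l-1)$. Given a cocycle $\Theta$, put $\psi=S'\iota\Theta$. Then $\pi\psi$ is a cocycle, and $\psi-d\sigma S''\pi\psi$ lies in $\ker\pi$. The map
$$S\Theta=\iota^{-1}(\psi-d\sigma S''\pi\psi)$$
satisfies $dS\Theta=\Theta$. It is local because the depth of the induction is at most $n^2$.

For part 2, part 1 shows that $\mathcal K(E')$ is exact in degrees $l-1$ and $l$. The connecting map $H^{l-1}(\mathcal K(E''))\to H^l(\mathcal K(E))$ is therefore an isomorphism. By the Leibniz rule, $\alpha\mapsto\mu^E_\alpha$ commutes with $d$, and for closed $\alpha$,
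$$\pi\mu^{E'}_\alpha=\mu^{E''}_\alpha,\qquad d\mu^{E'}_\alpha=\pm\,\iota\mu^E_\alpha.$$
The sign depends only on the degrees. So the connecting map sends $[\mu_\alpha^{E''}]$ to $\pm[\mu_\alpha^E]$, which completes the induction. ∎

### B.2 Proof of Theorem 1

Write $\mathsf Z(\tau)=\prod_a\mathsf Z^{k_a}(\tau)$. By (6), every element of $\mathsf Z(\tau)$ equals $(d\zeta)|_\tau$ for a tuple $\zeta$ of cochains on $\mathcal L$ that vanish on $\Gamma$.

**Smoothing.** Let $\zeta$ be a random tuple of this kind with a smooth, compactly supported density. Set
$$\tilde F(u)=\mathbb E\,F(u+dP\zeta).$$
This map is continuous, has range $\rho$, and takes closed values. Lemma 8 gives $\tilde F(u)-F(u)=d\,\mathbb E\Lambda(u,P\zeta)$, so $\tilde F\simeq F$.

Let $\Phi=R\tilde FP$. By Lemma 9, $\Phi(v)(\tau)=\phi_\tau(v|_\tau)$ for a function $\phi_\tau$ on $\mathsf Z(\tau)$. This function is obtained by averaging the corresponding continuous function for $F$ over the translations by $(d\zeta)|_\tau$. The map $\zeta\mapsto(d\zeta)|_\tau$ is onto, so these translations have a smooth, compactly supported density. Hence $\phi_\tau$ is smooth.

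**Taylor expansion.** Since $\Phi$ takes closed values, every $(l+1)$-simplex $\tau$ satisfies
$$\sum_{\tau'}[\tau:\tau']\,\phi_{\tau'}(v|_{\tau'})=0,\qquad v\in\mathsf Z(\tau).$$
Differentiate this identity $j$ times at a global cocycle $y$. For each choice of channels $a_1,\dots,a_j$, the corresponding component of $D^j\Phi(y)$ is then a cocycle of $\mathcal K^l(\mathsf Z^{k_{a_1}},\dots,\mathsf Z^{k_{a_j}})$. Taylor's formula reads
$$\Phi(v)=\Phi(0)+\sum_{j=1}^l\frac1{j!}D^j\Phi(0)[v,\dots,v]+\Theta^v[v,\dots,v],$$
where
$$\Theta^y=\int_0^1\frac{(1-t)^l}{l!}\,D^{l+1}\Phi(ty)\,dt.$$

Each component of $\Theta^y$ is a cocycle whose type satisfies $|E|\ge l+1$. By Lemma 10(1), the remainder equals $d\big((S\Theta^v)[v,\dots,v]\big)$. This potential is local in $v$, because $S$ is local and $\Theta^y_\tau$ is a continuous function of $y|_\tau$.

By Lemma 10(2), each component of $D^j\Phi(0)/j!$ has the form $\mu_\alpha+d\psi$ with $\alpha$ closed. Let $p$ have constant term $P\Phi(0)$ and the forms $P\alpha$ as coefficients. Graded commutativity puts $p$ in the form (1). We have shown that $\Phi\simeq RpP$. Applying Lemma 9 to both $\tilde F$ and $p$ gives
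$$F\simeq\tilde F\simeq P\Phi R\simeq P(RpP)R\simeq p.$$
This proves (2).

**Uniqueness.** If $\alpha_a=d\omega$, the corresponding term of (1) equals $d\,\mathcal I(\omega\wedge u_{a_1}\wedge\cdots\wedge u_{a_j})$, and this potential has range $h$. This proves the "if" direction.

Conversely, suppose that $p=d\Psi$ with $\Psi$ of range $\rho_0$, and take $\rho=\rho_0$. Then $\beta=d\Psi(0)$. Absorb into $\Psi$ all terms with exact coefficients. If any term remains, choose one whose list $a$ has maximal length $j$, and let $E$ be its type.

Smooth $p$ and $\Psi$ as above, so that $R\tilde pP=d\,R\tilde\Psi P$. The value of $R\tilde\Psi Pv$ on a simplex is a smooth function of $v$ on that simplex. Differentiate at zero in the channels $a_1,\dots,a_j$. Averaging does not change the top-order derivatives of a polynomial. Therefore a positive multiple of
$$(v_1,\dots,v_j)\mapsto R\,\mathcal I(\alpha_a\wedge Pv_1\wedge\cdots\wedge Pv_j)$$
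is a coboundary in $\mathcal K(E)$.

By Lemma 7(3), $\alpha_a-PR\alpha_a$ is exact, so this element is cohomologous to $\mu^E_{R\alpha_a}$. Lemma 10(2) shows that $R\alpha_a$ is exact. Hence $\alpha_a$ is exact, a contradiction. ∎

## C Approximation theory proofs

**Proof of Theorem 2.** We claim that, at every step of a processor, the class of each channel of degree less than $n$ has the form
$$[\beta]+\sum_a[\alpha_a]\smile[u_{a_1}]\smile\cdots\smile[u_{a_j}],$$
with $[\beta]\in H^*(\bar\Omega,\Gamma)$ and $[\alpha_a]\in H^*(\bar\Omega)$.

Interpolation preserves classes because it preserves integrals over the simplices of the target mesh. By Theorem 1, a layer acts on classes by an expression of the stated form. Channels of degree $n$ do not occur in it, since $|a|\le n-1$. These expressions are closed under substitution, so the claim follows by induction. Choosing finite element representatives of the coefficients gives $p$.

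Conversely, suppose that $[G(u)]=[p(u)]$. A linear right inverse of $d$ gives
$$G(u)=p(u)+d\sum_i\psi_i(u)\,e_i,$$
where $(e_i)$ is the basis of $V^{l-1}$ and the $\psi_i$ are continuous. Extend each $\psi_i$ to all DoF vectors by composing it with a linear projection onto $Z$.

Introduce one channel of degree $n$ for each input DoF. A first layer writes that DoF into an adjacent cell. Further layers copy it between neighboring cells along a spanning tree, and keep $u$ unchanged. Eventually the hidden state $y$ holds the whole DoF vector in every cell.

Choose a cell $K_i$ in the support of each $e_i$. The last layer is
$$(u,y)\mapsto p(u)+d\sum_i\psi_i(y|_{K_i})\,e_i.$$
All these layers have range $h$ and preserve closedness for every state.

For a single input channel of degree $l$, the wedge polynomials are the maps $u\mapsto\beta+cu$. This gives (4). If $H^l(\bar\Omega,\Gamma)=0$, condition (4) is vacuous. Otherwise it fails for $G(u)=\|u\|^2\beta$ with $[\beta]\neq0$. ∎

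Replacing the $\psi_i$ by multilayer perceptrons keeps the last layer exactly structure-preserving and approximates $G$ uniformly on compact sets.

**Proof of Theorem 3.** (1) Let $[\beta_1],\dots,[\beta_b]$ be a basis of $H^l(\bar\Omega,\Gamma)$, and broadcast the coordinates $z_i(u)$ of $[G(u)]$. The map $G(u)-\sum_iz_i(u)\beta_i$ takes exact values, so it is a processor by Theorem 2. A final layer adds $\sum_iz_i\beta_i$.

(2) Let $\mathcal H$ be the orthogonal complement of $dV^{l-1}$ in $Z^l$, and let $X_0\subset dV^{l-1}$ have dimension $b$. Let $G$ be the orthogonal projection onto $X_0$ followed by an isometry onto $\mathcal H$.

The broadcast values of $\mathcal N$ define a continuous map $z$ from the unit sphere of $X_0$ to $\mathbb R^m$. Since $m\le b-1$, the Borsuk–Ulam theorem gives a point $u$ with $z(u)=z(-u)$. Freezing the broadcasts at this value gives a processor without broadcasts that agrees with $\mathcal N$ at $\pm u$.

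Since $[u]=0$, equation (4) shows that $\mathcal N(u)-\mathcal N(-u)$ is exact, and hence orthogonal to $Gu$. Therefore
$$\|(\mathcal N(u)-Gu)-(\mathcal N(-u)-G(-u))\|\ge2\|Gu\|=2.$$
One of the two errors is at least one. ∎

**Proof of Corollary 5.** Let $L^2_\sigma$ be the space of square-integrable divergence-free fields tangent to $\partial\Omega$. Its subspace $B=\operatorname{curl}H^1_0(\Omega)$ is closed. It is also proper: it does not contain the curl of a function that equals one near a hole and zero near the rest of the boundary. The fields in its orthogonal complement $B^\perp\subset L^2_\sigma$ are curl-free.

The Stokes solution operator $\mathcal G_0$ at time $t$ is self-adjoint and injective on $L^2_\sigma$, with values in $H_0^1$. If $\mathcal G_0B\subset B$, then $\mathcal G_0B^\perp\subset B^\perp\cap H^1_0$. This intersection is zero, because
$$\|\nabla v\|^2=\|\operatorname{div}v\|^2+\|\operatorname{curl}v\|^2\qquad\text{for }v\in H^1_0.$$
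This contradicts injectivity. By density, there is $v\in\operatorname{curl}C_c^\infty(\Omega)$ with $\mathcal G_0v\notin B$.

Let $U$ be the Navier–Stokes solution with initial value $\varepsilon v$. The energy estimate for its difference from the Stokes solution, followed by Ladyzhenskaya's inequality, gives
$$\|\mathcal G(\varepsilon v)-\varepsilon\mathcal G_0v\|^2\le C\int_0^t\|U\|_{L^4}^4\le C\sup_{[0,t]}\|U\|^2\int_0^t\|\nabla U\|^2=O(\varepsilon^4).$$
For small $\varepsilon$, the field $u_*=\varepsilon v$ therefore satisfies $2\kappa:=\operatorname{dist}(\mathcal G(u_*),B)>0$.

The interpolant $\mathcal Iu_*$ is exact. By (4), $\mathcal N(\mathcal Iu_*)-\mathcal N(0)\in dV^0\subset B$. Since $\mathcal G(0)=0$, the two errors sum to at least $2\kappa$. ∎

## D Stability proof

**Proof of Theorem 4.** Identify vector fields with their flux 1-forms, so that $d$ is the divergence and $Q_\gamma(u)=\int_\gamma u$. Take $\mathcal L$ for $\rho=\rho_0$, and define $P$ from a fixed *smooth* partition of unity satisfying (5). By Lemma 7(1) and (2), $P$ maps cocycles that vanish on $\Gamma$ into $X$.

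If $w$ has zero trace on $\Gamma$, replacing $\gamma$ by a fixed cycle homologous to it relative to $\Gamma$ changes $Q_\gamma(w)$ by at most $C_\gamma\|dw\|_{L^1}$. This follows from Stokes' theorem. We may therefore assume that $\gamma=\sum_e\gamma_ee$ is a relative cycle of $\mathcal L$.

**Removing the exact part.** The form $u-PRu$ is closed and has zero integral over every edge of $\mathcal L$. It equals $d\xi$ for a function $\xi$ that vanishes at all coarse vertices. Both $\xi$ and $d\xi$ vanish on $\Gamma$, and $\|\xi\|_{C^{s+1}}\le C\|u\|_{C^s}$.

Fix a finite smooth partition of unity $(\chi_i)$ with supports in balls of radius $\rho_0$, and set
$$u_i=PRu+d\big((\chi_1+\dots+\chi_i)\xi\big).$$
These fields run from $PRu$ to $u$. They lie in the unit ball of $X$ when $r_0$ is small.

The difference $w_i=F(u_i)-F(u_{i-1})$ is supported in an open star $U_x$, and $\|dw_i\|_{L^1}\le2\delta$. By Lemma 6, $\gamma$ is homologous relative to $\Gamma$ to a real chain that avoids $U_x$. Hence $|Q_\gamma(w_i)|\le C_\gamma\delta$. Summing over $i$ gives
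$$|Q_\gamma(F(u))-Q_\gamma(F(PRu))|\le C_\gamma\delta.\tag{7}$$

**An approximate Cauchy equation.** As in Lemma 9, for each oriented edge $e$ and each cocycle $v$ that vanishes on $\Gamma$,
$$\int_e\big(F(Pv)-F(0)\big)=\phi_e(v(e)).$$
Here $\phi_e$ is continuous, $\phi_e(0)=0$, and $\phi_{-e}(t)=-\phi_e(-t)$.

Consider a triangle with boundary $e_1+e_2-e_3$. By (6), any values $(t,t',t+t')$ on $(e_1,e_2,e_3)$ that vanish on the edges in $\Gamma$ extend linearly to a global cocycle $v$. There is a fixed $r>0$ such that $\|Pv\|_{C^s}\le1$ whenever $|t|,|t'|\le r$. For these values, Stokes' theorem gives
$$|\phi_{e_1}(t)+\phi_{e_2}(t')-\phi_{e_3}(t+t')|\le2\delta.\tag{8}$$

First take a triangle of $\mathcal L_0$. Using (8) also with $t=0$ and with $t'=0$, we find that $\phi=\phi_{e_3}$ satisfies
$$|\phi(t)+\phi(t')-\phi(t+t')|\le6\delta,\qquad |t|,|t'|\le r.$$

We now use a local version of the argument of Hyers (1941). Put $c=\phi(r)/r$ and $g(t)=\phi(t)-ct$, and let $g_*=\max_{[0,r]}|g|$.

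- For $0\le t\le r/2$, taking $t'=t$ gives $|g(t)|\le g_*/2+3\delta$.
- For $r/2\le t\le r$, taking $t'=r-t$ and using $g(r)=0$ gives $|g(t)|\le g_*/2+9\delta$.

Thus $g_*\le18\delta$. Taking $t'=-t$ then gives $|g|\le24\delta$ on $[-r,r]$.

**Propagating the slope.** Take any two edges of a triangle that are not contained in $\Gamma$, and orient them away from their common vertex. By (8) with $t'=0$, their functions differ by at most $2\delta$ on $[-r,r]$. The triangles of $\mathcal L$ are connected through interior edges. Hence
$$|\phi_e(t)-ct|\le C\delta\qquad\text{for all }e\not\subset\Gamma\text{ and }|t|\le r.$$

Choose $r_0$ so small that also $|Ru(e)|\le r$ for every edge. Then
$$\big|Q_\gamma(F(PRu))-Q_\gamma(F(0))-c\,Q_\gamma(u)\big|=\Big|\sum_e\gamma_e\big(\phi_e(Ru(e))-c\,Ru(e)\big)\Big|\le C_\gamma\delta.$$
Together with (7), this proves the theorem. ∎
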